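# Nash Equilibria in Generalized Interdependent Security Games with Few Players of One Type

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized interdependent-security (α-IDS) game, each player exhibits either strategic complementarity (SC) or strategic substitutability (SS). Chan and Ortiz proved that deciding whether a pure-strategy Nash equilibrium (PSNE) exists is NP-complete, using unboundedly many players of both types. We determine the complexity of this problem for every fixed or infinite bound on the number of players of each type, under arbitrary, symmetric, and uniform transfers (with transfer probabilities below one). A single SC player makes it NP-complete, even on planar undirected graphs of maximum degree three with one transfer probability. A single SC player also suffices under uniform transfers. With no SC player, a single one-way arc suffices. Two SS players suffice on undirected graphs of maximum degree three, whereas games with one SS player are decidable with linearly many arithmetic operations.

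We also treat mixed equilibria. For uniform transfers, we compute a description of all equilibria with $O(3^{n_{ss}}n\log n)$ arithmetic operations, where $n_{ss}$ of the $n$ players are SS, and we show that output-polynomial enumeration is impossible unless P = NP. For arbitrary transfers, computing an equilibrium to inverse-polynomial accuracy is PPAD-complete with only one SS player.

## 1 Introduction

*Interdependent security (IDS) games* [2, 3] describe agents who decide whether to pay for protection against a loss that may arise locally or be passed on by an unprotected agent. In the *α-IDS games* of Chan and Ortiz [1], protection also blocks part of the risk that is passed on.

Consider firms that exchange files and must each decide whether to buy malware protection. If a firm's product mainly prevents infections that start in-house, buying it pays off only when the firm's partners are protected too. This firm is an *SC player*. If the product also screens incoming files well, it is most valuable when the partners are unprotected. This firm is an *SS player*.

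When all firms are SC, a PSNE exists and is easy to find. When both types are present, deciding existence is NP-complete [1, Theorem 1]. That reduction uses an SC player per clause and two SS players per variable, so it says nothing about populations in which nearly everyone has the same type. *Our goal is to determine how many players of each type it takes to make the problem hard.*

The closest work is [1], which leaves the SS-only case open. For unrestricted directed graphs, the answer follows from known results. If each player invests exactly when no parent does, the PSNE are the kernels of the reversed graph. Their existence is NP-complete to decide even on planar graphs of degree three [4]; see also Papadimitriou and Peng [5]. We do not claim that observation as new.

Hardness is also known for linear influence games [6], for networks of conformists and rebels [7], and for fixed points of general Boolean networks on planar graphs of degree three [8]. To our knowledge, none of these results bounds the number of minority players or one-way arcs by a constant. On the positive side, Vanelli et al. characterize the PSNE of mixed populations on the unweighted complete graph [9] and give sufficient conditions for existence on signed networks [10].

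**Table 1: Deciding whether an α-IDS game has a PSNE**

| Game type | Arbitrary transfers | Symmetric transfers | Uniform transfers |
|:--|:-:|:-:|:-:|
| At most one SS player | P | P | P |
| At most $k$ SS players, fixed $k\ge2$ | NP-complete | NP-complete | P |
| No SC player | NP-complete | Always exists | Always exists |
| At most $k$ SC players, fixed $k\ge1$ | NP-complete | NP-complete | NP-complete |

Our contributions are as follows.

- We strengthen Theorem 1 of [1] to the classification in Table 1. The hard instances have just one SC player, or just two SS players, or only SS players and just one one-way arc. Outside the uniform case they have maximum degree three, and the first and third families are planar.
- For uniform transfers, the algorithms of [1] take $O(n^4)$ time on SC games. With SS players they find only the equilibria that satisfy an extra condition, called Ordering 1. We describe all equilibria with $O(3^{n_{ss}}n\log n)$ arithmetic operations, which is $O(n\log n)$ for SC games. For SS games, we show that detecting a second equilibrium is NP-hard.
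- For arbitrary transfers, we show that one SS player makes computing an approximate mixed equilibrium PPAD-complete. The hardness proof of [5] uses unboundedly many players with strategic substitutes.

## 2 α-IDS games: model, transfer structures, and solution concepts

We use the model of [1]. Player $i\in\{1,\dots,n\}$ invests ($a_i=1$) or does not ($a_i=0$), and $x_i$ denotes its probability of investing. It has an investment cost $C_i$, a loss $L_i>0$, a direct risk $p_i$, and a probability $\alpha_i$ that investment fails to block a transfer. Let $R_i=C_i/L_i$. All data are rational.

An unprotected player $j$ transfers the bad event to $i\ne j$ with probability $q_{ji}\in[0,1)$. The game graph has arc set $E=\{(j,i):q_{ji}>0\}$. Degree and planarity refer to its underlying undirected graph. The *safety* and the costs of player $i$ are

$$s_i(\mathbf x)=\prod_{j\ne i}\bigl(1-(1-x_j)q_{ji}\bigr),$$

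$$M_i(1,\mathbf x_{-i})=C_i+\alpha_i(1-s_i)L_i,\qquad M_i(0,\mathbf x_{-i})=\bigl(p_i+(1-p_i)(1-s_i)\bigr)L_i .$$

Every player is either *SC* ($\alpha_i>1-p_i$) or *SS* ($\alpha_i<1-p_i$). We write $n_{sc}$ and $n_{ss}$ for their numbers. With $\Delta_i=1-\frac{R_i-p_i}{1-p_i-\alpha_i}$, we have

$$M_i(1,\mathbf x_{-i})-M_i(0,\mathbf x_{-i})=L_i(1-p_i-\alpha_i)(s_i-\Delta_i).\tag{1}$$

Thus an SC player prefers to invest when $s_i>\Delta_i$, and an SS player when $s_i<\Delta_i$. Both are indifferent at equality.

**Definition.** A profile $\mathbf x$ is an *$\epsilon$-NE* if no player can lower its expected cost by more than $\epsilon$ by deviating. A *Nash equilibrium (NE)* is a $0$-NE, and a *PSNE* is an NE in $\{0,1\}^n$.

**Setting the parameters.** In reductions we specify only the transfers, the types, and thresholds $\Delta_i\in(0,1)$. To realize them, take $L_i=1$, $p_i=1/10$, and

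$$(\alpha_i,R_i)=\Bigl(\tfrac{19}{20},\tfrac1{10}-\tfrac{1-\Delta_i}{20}\Bigr)\ \text{for SC},\qquad(\alpha_i,R_i)=\Bigl(\tfrac{17}{20},\tfrac1{10}+\tfrac{1-\Delta_i}{20}\Bigr)\ \text{for SS}.$$

The coefficient of $s_i-\Delta_i$ in (1) is then $-1/20$ for SC and $1/20$ for SS.

**Lemma 1.** *Fix a rational $q\in(0,1)$. Give the arcs of a directed graph positive integer weights $w_{ji}$. Give each player a type and an integer $k_i$ with $1\le k_i\le W_i=\sum_jw_{ji}$. There is an α-IDS game with $q_{ji}=1-(1-q)^{w_{ji}}$ in which best responses to pure profiles are unique, and:*

- *an SC player invests iff $\sum_jw_{ji}a_j\ge k_i$;*
- *an SS player invests iff $\sum_jw_{ji}a_j<k_i$.*

**Proof.** We have $s_i=(1-q)^{W_i-\sum_jw_{ji}a_j}$. Take $\Delta_i=(1-q)^{W_i-k_i}(1-q/2)$. □

With unit weights, the choices $k_i=1$ and $k_i=W_i$ give the OR and AND of the parents' actions for an SC player. They give NOR and NAND for an SS player. An *edge* means two opposite arcs of equal weight, which is $1$ unless stated otherwise.

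**Transfer structures.** Transfers are *symmetric* if $q_{ij}=q_{ji}$ for all $i\ne j$. They are *uniform* if $q_{ij}=\delta_i>0$ for all $j\ne i$. In the uniform case, put

$$\rho_i=1-\delta_i,\qquad\sigma_i=1-(1-x_i)\delta_i\in[\rho_i,1],\qquad S=\prod_i\sigma_i .$$

Since $s_i=S/\sigma_i$, a profile is an NE exactly when every player satisfies its entry in Table 2.

**Table 2: Equilibrium conditions under uniform transfers**

| Status of $i$ | SC | SS |
|:--|:-:|:-:|
| Invests ($\sigma_i=1$) | $S\ge\Delta_i$ | $S\le\Delta_i$ |
| Does not invest ($\sigma_i=\rho_i$) | $S\le\rho_i\Delta_i$ | $S\ge\rho_i\Delta_i$ |
| Mixes | $\rho_i\Delta_i<S<\Delta_i$ and $\sigma_i=S/\Delta_i$ | same as SC |

## 3 Computational results for α-IDS games

We first classify the PSNE problem. We then turn to computing all NE, and finally to computing one.

### 3.1 Deciding whether a PSNE exists

**Theorem 1.** *Fix $N_{sc},N_{ss}\in\{0,1,2,\dots,\infty\}$, and consider α-IDS games with $n_{sc}\le N_{sc}$ and $n_{ss}\le N_{ss}$. Deciding whether a PSNE exists is NP-complete in the following cases, and is in P in all other cases of each transfer structure.*

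1. *Arbitrary transfers: $N_{ss}=\infty$; or $N_{sc}=\infty$ and $N_{ss}\ge2$.*
2. *Symmetric transfers: $N_{ss}=\infty$ and $N_{sc}\ge1$; or $N_{sc}=\infty$ and $N_{ss}\ge2$.*
3. *Uniform transfers: $N_{ss}=\infty$ and $N_{sc}\ge1$.*

Membership in NP is immediate from (1). We prove four hardness results and then handle the tractable cases.

#### 3.1.1 Games with one SC player

**Theorem 2.** *Fix a rational $q\in(0,1)$. Deciding whether a PSNE exists is NP-complete for games with exactly one SC player, even if all transfers are symmetric and lie in $\{0,q\}$, the graph is planar with maximum degree three, and the SC player has one neighbor.*

Symmetric SS games always have a PSNE, so the SS players alone cannot enforce an unsatisfiable formula. We let them enforce a formula that the all-false assignment satisfies. The SC player then forces one variable to be true.

Call a clause *guarded* if it has the form $u\to\ell_1$ or $u\to(\ell_1\vee\ell_2)$, where the *guard* $u$ is a variable and the $\ell_j$ are literals. A formula is *planar* if its variable–clause incidence graph is planar.

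**Lemma 2.** *Given a planar conjunction $\psi$ of guarded clauses and a variable $T$, it is NP-hard to decide whether $\psi$ has a satisfying assignment with $T=1$.*

**Proof.** Satisfiability of planar formulas with at most three literals per clause is NP-complete [12]. Let $\varphi$ be such a formula, with a plane incidence graph $H$. We may assume that $H$ is connected, by linking components with clauses that each contain a fresh variable.

Place a new variable $T_F$ in each face $F$. Choose a rooted spanning tree of the dual graph, and let $T$ be the variable of the root.

Consider a tree edge from a parent $F$ to a child $F'$. It crosses the edge of $H$ that represents an occurrence of a literal $\ell$ in a clause $C$. Introduce new variables $u,v$, replace that occurrence by $\neg u$, and add

$$T_F\to(u\vee v),\qquad u\to T_{F'},\qquad v\to T_{F'},\qquad v\to\ell .\tag{2}$$

To draw this, put $u$, $v$, and the fourth clause along the old edge, in that order starting from $C$. Erase the segment between $u$ and $v$. Put the first clause on the $F$ side of the gap, and the second and third on the $F'$ side. Each face variable is joined only to points along the boundary of its own face, so no crossings are needed.

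Next, for each original clause $C$, as modified above, choose an incident face $F$. If $C$ has at most two literals, replace it by $T_F\to C$. Otherwise, number its literals $\ell_1,\ell_2,\ell_3$ in cyclic order starting at a corner of $F$, and replace $C$ by

$$T_F\to(\ell_1\vee d),\qquad d\to(\ell_2\vee\ell_3),$$

with $d$ new. This splits a vertex in accordance with its cyclic order, so the resulting formula $\psi$ is planar.

Suppose that $\psi$ holds and $T=1$. Induction down the tree, using (2), gives $T_F=1$ for every face. Hence all modified clauses hold. Moreover, each replacement literal $\neg u$ implies $v$, and therefore $\ell$. So $\varphi$ holds.

Conversely, extend a satisfying assignment of $\varphi$ by $T_F=1$, $v=\ell$, $u=\neg\ell$, and $d=\ell_2\vee\ell_3$. This satisfies $\psi$. □

**Proof of Theorem 2.** We build a game from $(\psi,T)$ using Lemma 1. All players except $c$ below are SS.

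**The variable players.** A variable $z$ becomes a path with a block of four consecutive players for each occurrence of $z$, as a guard or otherwise. The blocks follow the cyclic order of the occurrences in the plane drawing. Players in odd positions are NOR, and those in even positions are NAND. The path of $T$ begins with one extra block, whose first player we call $h$.

**The ports and clause players.** Each non-guard occurrence has a *port*. The port of a literal $z$ is adjacent to players 2 and 4 of its block. The port of a literal $\neg z$ is adjacent to players 1 and 3. Each clause has one player, adjacent to its ports and to player 1 of its guard's block. Ports and clause players have $k_i=2$, so they invest iff at most one neighbor does.

**The SC player.** Add a NOR player $t$ adjacent to $h$. Add an SC player $c$, adjacent only to $t$, who invests iff $t$ does.

Every degree is at most three. Drawing all attachments to a path on one side of it gives a plane drawing.

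**PSNE ⟹ satisfying assignment.** Consider an adjacent NOR player and NAND player. If the first invests, the second does not. If the second does not invest, the first does. Their actions are therefore opposite.

So the odd players on the path of $z$ share an action, which we take as the value of $z$, and the even players play $1-z$. A port has two path neighbors with the same action and plays the opposite action, whatever its clause player does. Thus each port plays the value of its literal.

If a guard is true, its NOR player invests, so the clause player does not. The clause player then has at least two investing neighbors, one of which is a port. Hence $\psi$ holds.

Finally, $a_c=a_t$, so the NOR player $t$ cannot invest. Then $a_c=0$, and $t$ is best-responding only if $a_h=1$. Thus $T=1$.

**Satisfying assignment ⟹ PSNE.** Set the paths and ports as above, set $a_t=a_c=0$, and let each clause player best-respond. The ports, $t$, and $c$ are best-responding.

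If $z=0$, each NOR player on its path has an investing path neighbor, and each NAND player has a non-investing one. They all best-respond.

If $z=1$, the off-path neighbors of the NAND players are ports of $z$, which invest. The off-path neighbors of the NOR players are ports of $\neg z$, possibly $t$, and clauses guarded by $z$. None of these invests, since each such clause has an investing guard and an investing port. Again, all path players best-respond. □

#### 3.1.2 SS α-IDS games

**Theorem 3.** *Deciding whether a PSNE exists is NP-complete for games with only SS players. This holds even if the graph is planar with maximum degree three, there are only three nonzero transfer probabilities, and transfers are symmetric except for a single one-way arc.*

**Proof.** In the preceding game, replace $c$ by two SS players $b,b'$. Add a one-way arc $(t,b)$ of weight 3, an edge $bb'$ of weight 2, and an edge $b't$ of weight 1. Set $k_b=3$ and $k_{b'}=2$.

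Player $b$ invests iff $3a_t+2a_{b'}<3$, that is, iff $a_t=0$. Player $b'$ invests iff $2a_b+a_t<2$, that is, iff $a_b=0$. So both best-respond exactly when $a_b=1-a_t$ and $a_{b'}=a_t$.

The parents of $t$ are $h$ and $b'$, so the proof of Theorem 2 applies with $b'$ in place of $c$. The new triangle preserves planarity and the degree bound. □

#### 3.1.3 Games with two SS players

**Theorem 4.** *Fix a rational $q\in(0,1)$. Deciding whether a PSNE exists is NP-complete for games with exactly two SS players, even if all transfers are symmetric and lie in $\{0,q\}$, the maximum degree is three, and each SS player has one neighbor.*

**Proof.** As in [1], we reduce from the NP-complete variant of 3-SAT in which each clause is all-positive or all-negative [13]. By repeating literals, we give each clause three occurrences. Players are SC unless stated otherwise.

**The variable players.** A variable becomes a path of OR players, with two consecutive players per occurrence. These two are adjacent to a port with $k_i=2$.

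**The clause players.** Create a path $U$ of AND players, with one player for each positive clause and two extra end players. Create a path $D$ of OR players in the same way for the negative clauses.

A clause on $z_1,z_2,z_3$ has two adjacent players $g,g'$, each with $k_i=2$. Player $g$ is also adjacent to the first port and to the clause's player on $U$ or $D$. Player $g'$ is also adjacent to the other two ports.

**The SS players.** Attach an OR player $t$ to one end of $U$, and an AND player $t'$ to one end of $D$. Give each of $t,t'$ a pendant SS neighbor, who plays the opposite action to it. All degrees are at most three.

**PSNE ⟹ satisfying assignment.** Adjacent OR players agree, and so do adjacent AND players. Hence every path is constant, and each port copies its variable's path.

If $a_t=0$, its SS neighbor invests, contradicting the OR rule. So $a_t=1$, its SS neighbor does not invest, and $U$ must play 1. Dually, $a_{t'}=0$ and $D$ plays 0.

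In a positive clause, the AND player on $U$ requires $a_g=1$. If all three ports played 0, then $a_{g'}=0$ and $g$ would have only one investing neighbor, a contradiction.

In a negative clause, the OR player on $D$ requires $a_g=0$. If all three ports played 1, then $a_{g'}=1$ and $g$ would have two investing neighbors, a contradiction.

**Satisfying assignment ⟹ PSNE.** Give each variable path and its ports the variable's value. Set $U$ and $t$ to 1, set $D$ and $t'$ to 0, and let the SS players best-respond. In a positive clause, set $a_g=1$ and $a_{g'}=z_2\vee z_3$. In a negative clause, set $a_g=0$ and $a_{g'}=z_2\wedge z_3$.

Each $g'$ best-responds by construction, and each $g$ does so because its clause is satisfied. Each path player agrees with all its neighbors, and each port agrees with two of its three neighbors. Player $t$ has an investing neighbor, and $t'$ has a non-investing one. Thus everyone best-responds. □

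The degree bound in Theorems 2–4 is optimal unless P = NP, since dynamic programming decides the problem on paths and cycles. These reductions also have a constant gap. Every player has $W_i-k_i\le2$, so by (1) a wrong action against a pure profile costs at least $q(1-q)^2/40$. Hardness therefore persists for pure $\epsilon$-NE with any smaller $\epsilon$.

#### 3.1.4 Uniform-transfer games with one SC player

**Theorem 5.** *Deciding whether a PSNE exists is NP-complete for uniform-transfer games with exactly one SC player, even if all numerators and denominators in the input are bounded by a polynomial in $n$.*

Encoding a cover by primes is the idea behind the classical hardness proof for Subset Product [13]; see also [14] for strong hardness with rational data. Here we add players whose factors telescope, which keeps the thresholds small.

**Proof.** We reduce from Exact Cover by 3-Sets [13]. Given a family $\mathcal F$ of triples from $\{1,\dots,m\}$, this NP-complete problem asks for a subfamily covering each element exactly once. Assume that $m\ge6$ and that every element belongs to some triple.

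Let $n=|\mathcal F|+m+1$ and $D=12n$. Let $P_1<\dots<P_m$ be the first $m$ primes above $D$, which are $O(n\log n)$. Put

$$f_e=1-\frac1{P_e},\qquad g_e=\frac{D-e}{D-e+1}<f_e,\qquad\gamma=\prod_eg_e=\frac{D-m}{D}.$$

For integers $r_e$,

$$\prod_ef_e^{\,r_e}=1\quad\Longrightarrow\quad r_e=0\ \text{for all }e.\tag{3}$$

Indeed, if $e$ is the largest index with $r_e\ne0$, the exponent of the prime $P_e$ in the product is $-r_e$.

**Setting the parameters.** There are three kinds of players.

- The SC player $c$ has $\rho_c=1-3/D$ and $\Delta_c=\gamma$. Write $\beta=\rho_c\gamma$.
- Each triple $X\in\mathcal F$ is an SS player with $\rho_X=\prod_{e\in X}f_e$ and $\Delta_X=\beta/\rho_X$. Since $\rho_X>\rho_c$, we have $\Delta_X<\gamma$.
- Each element $e$ is an SS player with $\rho_e=g_e/f_e$ and $\Delta_e=1/2$.

All numerators and denominators are polynomially bounded. Every $\delta_i$ is at most $3/D$, so every safety is at least $3/4$. Element players therefore strictly prefer not to invest.

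Consider a pure profile in which no element player invests. Let $\mathcal C$ be the set of non-investing triples, and let $d_e$ be the number of them containing $e$. Then

$$S=\sigma_c\,\gamma\prod_ef_e^{\,d_e-1}.$$

**Exact cover ⟹ PSNE.** Let $\mathcal C$ be the cover, and let $c$ not invest. Then $S=\beta=\rho_c\Delta_c$, and $\rho_X\Delta_X=S<\Delta_X$ for every $X$. All conditions in Table 2 hold.

**PSNE ⟹ exact cover.** Suppose first that $c$ invests. Then $S\ge\gamma>\Delta_X$, so no triple invests and every $d_e\ge1$. Now $S\ge\gamma$ forces every $d_e=1$.

Suppose instead that $c$ does not invest, so $S\le\beta$. The set $\mathcal C$ is nonempty, as otherwise $S=\beta/\prod_ef_e>\beta$. Any member of $\mathcal C$ requires $S\ge\beta$. Hence $S=\beta$, and (3) gives $d_e=1$ for all $e$. □

#### 3.1.5 The tractable cases

**Proposition 1.** *If $n_{ss}\le1$, one can find a PSNE, or determine that none exists, with $O(n+|E|)$ arithmetic operations.*

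**Proof.** Fix the action of the SS player, if there is one. Among the SC players, run the usual monotone process [15, 1]: start with nobody investing, and repeatedly switch to investing any player with $s_i>\Delta_i$.

Safeties only increase, so the process ends at a PSNE of the SC subgame. By induction, every switched player invests in every PSNE of that subgame. The result is thus its least PSNE. The dual process, starting with everybody investing, gives the greatest PSNE. With a queue of players to switch, each process updates a safety at most once per arc.

An investing SS player needs $s_i\le\Delta_i$. This holds at some PSNE of the corresponding subgame iff it holds at the least one. For a non-investing SS player, it likewise suffices to test the greatest one. □

The next fact is a standard potential argument; compare [10, 11].

**Proposition 2.** *Every SS game with symmetric or uniform transfers has a PSNE.*

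**Proof.** We may assume $\Delta_i>0$, since a nonpositive threshold can be raised to a small positive one without changing best responses. Put $y_i=1-a_i$ and $w_{ji}=-\ln(1-q_{ji})$. Take $\lambda_i=1$ in the symmetric case and $\lambda_i=-\ln\rho_i$ in the uniform case. In both cases, $\lambda_iw_{ji}=\lambda_jw_{ij}$. Define

$$\Phi(\mathbf y)=\sum_{j<i}\lambda_iw_{ji}y_iy_j+\sum_i\lambda_iy_i\ln\Delta_i .$$

Changing $y_i$ from 0 to 1 changes $\Phi$ by $\lambda_i\ln(\Delta_i/s_i)$. By (1), every minimizer of $\Phi$ over $\{0,1\}^n$ is a PSNE. □

**Proof of Theorem 1.** Theorems 2–5 give all the hard cases. If both bounds are finite, the game has constant size. Proposition 1 covers $N_{ss}\le1$. Proposition 2 covers $N_{sc}=0$ for symmetric and uniform transfers. The only remaining case is uniform transfers with finite $N_{ss}$, which Theorem 6 below covers. □

### 3.2 Computing all NE in uniform-transfer α-IDS games

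#### 3.2.1 An algorithm without ordering constraints

Like [3, 1], we work with the overall safety $S$. We treat it as the only unknown, in the manner of the backward-reaction method for aggregative games [16].

The equilibrium set may contain irrational points and continua, so we output *records*. A record consists of a status for each SS player and a set of values of $S$. That set is either an interval or one number specified as a root of a rational. Given $S$, Table 2 determines the statuses of the SC players and the strategy of every mixing player. A record therefore specifies its equilibria exactly.

**Theorem 6.** *For a uniform-transfer game, one can compute at most $3^{n_{ss}}(4n+1)$ records that describe every NE exactly once, and identify the PSNE among them. This takes $O(3^{n_{ss}}n\log n)$ arithmetic operations and comparisons on rationals of polynomial length.*

**Proof.** Sort the positive numbers among the $\rho_i\Delta_i$ and $\Delta_i$. They cut $(0,\infty)$ into at most $4n+1$ *cells*, each a point or an open interval.

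Fix one of the $3^{n_{ss}}$ assignments of statuses to the SS players. Their conditions on $S$ define an interval that is a union of cells, and we compute it in $O(n)$ operations. Within each cell, Table 2 gives every SC player exactly one status.

For a cell in this interval, let $N$ and $P$ be the sets of non-investing and mixing players. Put

$$\mu=|P|,\qquad K=\prod_{i\in N}\rho_i\Big/\prod_{i\in P}\Delta_i .$$

The identity $S=\prod_i\sigma_i$ becomes

$$KS^{\mu-1}=1.\tag{4}$$

Every NE with these statuses and with $S$ in this cell solves (4). Conversely, a solution in the cell defines numbers $\sigma_i\in[\rho_i,1]$ through Table 2. Their product is $S$, so they define an NE.

There are three cases.

- If $\mu=0$, the only candidate is $S=K$. These records are the PSNE.
- If $\mu=1$, the whole cell solves (4) when $K=1$, and no point does otherwise.
- If $\mu\ge2$, the cell is bounded and the left side of (4) is strictly increasing. Evaluating it at the endpoints determines whether the root $K^{-1/(\mu-1)}$ lies in the cell. Repeated squaring does this in $O(\log n)$ operations.

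Sweep the cells in increasing order. Each SC player changes status at most twice, so maintaining $K$ and $\mu$ takes $O(n)$ operations in total. The SS statuses are written once per sweep, and each sweep costs $O(n\log n)$. Every rational computed is a product of $O(n)$ factors obtained from the input, so it has polynomial length. □

The base 3 cannot be lowered for an algorithm that lists isolated equilibria separately. Take $n$ identical SS players with $\rho_i=\rho$ and $\Delta_i=\rho^t$, where $t=\lfloor n/2\rfloor$. Suppose that $j$ players do not invest and $\mu\ge2$ players mix. Then (4) gives $S=\rho^{\,t+(t-j)/(\mu-1)}$, which yields an NE whenever $j<t<j+\mu-1$. By the law of large numbers, this holds for a $1-o(1)$ fraction of the $3^n$ status assignments.

#### 3.2.2 Computing all NE of uniform-transfer SS games is intractable

One might still hope for a running time polynomial in the size of the output.

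**Theorem 7.** *Given a uniform-transfer SS game and one PSNE, it is NP-hard to decide whether there is another NE. Hence, unless P = NP, no algorithm lists all NE in time polynomial in the input and output sizes, even when all NE are pure.*

**Proof.** Take $\mathcal F$, $f_e$, and $\rho_X$ from the proof of Theorem 5, and now let $\beta=\prod_ef_e$. Each triple $X$ is an SS player with the given $\rho_X$ and with $\Delta_X=\beta/\rho_X<1$. Add one SS player $c$ with $\rho_c=\Delta_c=\beta$. There are no other players.

Consider an NE. If $S>\beta$, Table 2 forces $c$ not to invest, so $S\le\rho_c=\beta$, a contradiction. If $S<\beta$, all triples must invest, so $S=\sigma_c\ge\beta$, again a contradiction.

Thus $S=\beta$. At this value nobody can mix, and everybody is allowed both pure actions. The NE are therefore exactly the pure profiles with $S=\beta$.

If $c$ does not invest, all triples must invest, and this is the given PSNE. If $c$ invests, (3) shows that $S=\beta$ iff the non-investing triples form an exact cover. So a second NE exists iff an exact cover does.

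An output-polynomial algorithm would decide this: run it for the time it would need if the given PSNE were the only NE. □

Ordering 1 of [1] requires $\rho_k\Delta_k\le\rho_i\Delta_i$ for investing $i$ and non-investing $k$. Every exact-cover equilibrium violates this with $i=c$. Thus it is NP-hard even to tell whether that restriction discards any equilibrium.

### 3.3 Computing one NE with a single SS player

Proposition 1 finds an exact NE of any SC game. With one SS player it may report that no PSNE exists, and finding a mixed equilibrium is then intractable in general.

**Theorem 8.** *For α-IDS games with arbitrary transfers and exactly one SS player, computing an $\epsilon$-NE is PPAD-complete. Hardness holds with unit losses and with $\epsilon$ inverse-polynomial in $n$.*

The proof uses the classical symmetrization of a bimatrix game [18], as does the reduction for divisible public goods in [5]. In our construction, the SS player alone controls the total probability mass.

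**Proof.** **Membership.** Let $d_i(\mathbf x)$ be the difference in (1). Let $G_i(\mathbf x)$ be the projection of $x_i-d_i(\mathbf x)$ onto $[0,1]$. The map $G$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding $\mathbf x$ with $\|G(\mathbf x)-\mathbf x\|_\infty\le\epsilon'$ is in PPAD [19].

If $d_i\ge0$, such a point has $\min(x_i,d_i)\le\epsilon'$, and player $i$'s regret is $x_id_i$. The case $d_i<0$ is symmetric. Every regret is thus at most $\epsilon'\max(1,C_i+L_i)$, so a suitable $\epsilon'$ gives an $\epsilon$-NE.

**Setting the parameters.** Computing a $1/m$-approximate equilibrium of an $m\times m$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard [17]. Shift the payoffs to obtain matrices $A,B$ with entries in $[1,2]$, and assume $m\ge2$.

Create an SC player for each row, an SC player for each column, and one SS player, called 0. Assign the following arc weights $w$:

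- $A_{ij}$ from column $j$ to row $i$, and $B_{ij}$ from row $i$ to column $j$;
- $2m+2$ from player 0 to each SC player, and $1$ from each SC player to player 0.

Let $\theta_0=1/2$, and let $\theta_i=2m+1$ for SC players. Each player's total incoming weight is at most $W=4m+2$. Set

$$\kappa=\frac1{100m^2},\quad\eta=\frac{\kappa}{W^2},\quad q_{ji}=\eta w_{ji},\quad\Delta_i=1-\eta\theta_i,\quad\epsilon=\frac{\eta\kappa^2}{40}.$$

Consider an $\epsilon$-NE, and write $y_i=1-x_i$ and $h_i=\sum_jw_{ji}y_j-\theta_i$. For numbers $r_j\in[0,1]$ with sum $r$, we have $1-r\le\prod_j(1-r_j)\le1-r+r^2/2$. Consequently,

$$\bigl|(\Delta_i-s_i)/\eta-h_i\bigr|\le\eta W^2/2=\kappa/2 .$$

By (1), if $|h_i|>\kappa$, the two actions differ in cost by more than $\eta\kappa/40$. The worse action then has probability less than $\kappa$. For an SC player, this gives

$$h_i>\kappa\ \Rightarrow\ y_i>1-\kappa,\qquad h_i<-\kappa\ \Rightarrow\ y_i<\kappa .\tag{5}$$

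For player 0, the two conclusions are exchanged.

**The SS player fixes the total mass.** Let $Y$ be the sum of $y_i$ over the SC players, so $h_0=Y-1/2$.

If $Y>1/2+\kappa$, then $y_0<\kappa$. Every SC player then has $h_i\le-1+(2m+2)\kappa<-\kappa$. This gives $Y<2m\kappa<1/2$, a contradiction.

If $Y<1/2-\kappa$, then $y_0>1-\kappa$. Every SC player then has $h_i\ge1-(2m+2)\kappa>\kappa$. This gives $Y>1$, a contradiction.

Hence $|Y-1/2|\le\kappa$. In particular, every SC player has $y_i\le1-\kappa$.

**$\epsilon$-NE ⟹ bimatrix equilibrium.** Let $\mathbf u$ and $\mathbf u'$ be the $y$-values of the rows and columns, with sums $U$ and $U'$. Put $v=2m+1-(2m+2)y_0$. By (5),

$$(A\mathbf u')_i\le v+\kappa\ \text{ for all }i,\qquad(A\mathbf u')_i\ge v-\kappa\ \text{ if }u_i\ge\kappa .\tag{6}$$

The same statements hold for $(B^{\top}\mathbf u)_j$ and $u'_j$, with the same $v$.

Assume $U\ge U'$, the other case being symmetric. Then $U\ge1/5$, so some row $i$ has $u_i\ge\kappa$. For this row,

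$$2U'\ge(A\mathbf u')_i\ge v-\kappa\ge(B^{\top}\mathbf u)_1-2\kappa\ge U-2\kappa .$$

Thus both $U$ and $U'$ are at least $1/20$.

Consider the mixed strategies $\mathbf u/U$ and $\mathbf u'/U'$. By (6), each row with $u_i\ge\kappa$ is within $2\kappa/U'\le40\kappa$ of a best response. The other rows have total probability at most $20m\kappa$, and each loses at most 1. The row player's regret is therefore at most $60m\kappa\le1/m$, and the same bound holds for the column player. Since $n=2m+1$, our $\epsilon$ is inverse-polynomial in $n$. □

## 4 Remaining questions

Theorem 4 does not assert planarity, and we leave the planar case with a fixed number of SS players open. The reductions for Theorems 5 and 7 use exact indifference, so they give no hardness for approximate equilibria. Theorem 8 uses asymmetric transfers and unbounded degree. We do not know whether either restriction can be removed with only one SS player.
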